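# Designing behavior-verifying filters that stay private under two memory breaches is undecidable, even for three sensor readings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system that monitors an agent may have to tell some behaviors apart while leaving others confusable. Phatak and Shell showed that meeting such discrimination and conflation constraints by selecting sensors is PSPACE-complete. This paper lets the designer also decide what to remember. Readings feed a randomized finite-state filter, which must discriminate without error. An intruder who knows the filter copies its memory at $k$ known positions in the stream, the last at the end.

Suppose the agent has finitely many walks, of length at most $n$, and each behavior has a given distribution. We prove that whether a privacy budget can be met is decidable exactly when $k=1$ or $k\ge n$. In every other case, starting with three readings and two breaches, the best budget cannot be approximated within any additive constant. For each fixed $k\ge2$, with $n$ part of the input, whether *some* finite budget can be met is decidable but TOWER-complete. In worlds with cycles, even non-probabilistic conflation is undecidable for each finite $k\ge2$, although it is decidable for one breach and for continuous observation. Throughout, the set of possible readings and the list of constraints are part of the input.

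## I. Introduction

Activity recognition, fault diagnosis and assisted living all draw conclusions from streams of sensor readings. The conclusions should be certain, and the system should disclose little else. Phatak and Shell [1] express these demands as constraints between regular sets of walks, called itineraries. Some pairs of itineraries must be *discriminated* and others *conflated*. Their designer meets the constraints by choosing which sensors to switch on. One of their reasons for wanting privacy is that stored data can leak. But a system need not store what it senses: it can summarize, forget and toss coins.

Consider Otto, who must take one pill a day. A sensor on his medicine cabinet reports at noon, and again at night, whether it has just been used. His nurse must distinguish days with exactly one dose from all other days. Otto wants days with a late dose to look like days with an early one. Sensor selection cannot help, because the sensor is needed and its log gives him away. A device that keeps only the parity of the number of doses satisfies both of them, even if it is stolen at night.

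Now suppose the thief also copied the device's memory at noon. Then no design works. If one noon state could follow both morning readings, then an evening without a dose could lead a good day and a bad day to the same final state. So the noon state always reveals the morning. The number of breaches matters, and one would like an algorithm that either builds a device withstanding them or reports that none exists.

We show that there is no such algorithm once the day has three readings. Write $k$ for the number of breaches and $n$ for the maximum length of a walk. In the model of Section III we prove the following.

1. **Privacy with a budget.** With finitely many walks and given distributions, the design problem is decidable exactly when $k=1$ or $k\ge n$. Otherwise, for every $\lambda\geq1$, no algorithm separates instances that admit perfect privacy from those in which every filter allows a likelihood ratio above $\lambda$.
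2. **Privacy with some finite budget.** In acyclic worlds this is the non-probabilistic conflation of [1], applied to what the intruder sees. The problem is TOWER-complete for each fixed $k\ge2$. The number of states required can be a tower of exponentials of height linear in $n$.
3. **Worlds with cycles.** With non-probabilistic conflation, the problem is decidable exactly when $k=1$ or $k=\infty$.

In the first result, everything given is a finite table, and any proposed finite filter with rational probabilities can be checked by arithmetic. The undecidability comes from the unknown sizes of two intermediate memories.

Section IV develops two ways of constraining an unknown filter. Section V uses them for the lower bounds, and Section VI gives the matching algorithms.

## II. Related works

The model of worlds and itineraries is due to Rahmani, Shell and O'Kane [2], and the two kinds of constraint to [1]. O'Kane and Shell [3] bound the information in a filter from above and below. They search among coarsenings of a given filter, which form a finite set. Other work hides secrets by choosing dynamic masks [4], label maps and plans [5], or hidden signals [6]. In those settings the adversary watches emitted events, whereas ours occasionally reads the memory.

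Protection against such readings is the idea of *pan-privacy*, introduced by Dwork et al. [7]. Our case $k=2$ corresponds to one intrusion together with the final output. Amin, Joseph and Mao [8] show that, for streams differing in one element, pure pan-privacy against multiple intrusions collapses to sequentially interactive local privacy. Our results rule out the analogous collapse for itineraries, for every finite $k$. Bounding a likelihood ratio between two distributions of behavior follows the Pufferfish framework [9].

The closest undecidability results have different sources. Chistikov et al. [10] treat likelihood ratios between given labelled Markov chains, over words of unbounded length. Li [11] and Kühne and Yashfe [12] treat conditional independence by encoding word problems in a growing number of random variables. Our construction for $k=2$ has just three random memory states. By contrast, Basu et al. [13] prove that secure two-party computability of a finite randomized function is decidable.

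Two ideas in our other proofs are borrowed. The link between path constraints and string rewriting is standard in database theory [14]. Numerals whose digits are addressed by smaller numerals go back to Stockmeyer [15]. They have been used for distributed games [16] and for products of modal logics [17], and those uses suggested our two-sided arrangement.

## III. Problem statement and definitions

**Definition 1** (World, itinerary, signature [1], [2]). A *world graph* is a finite directed multigraph with an initial vertex, whose edges are labelled by sets of sensor events. A *walk* is a path from the initial vertex. An *itinerary* is a set of walks given by a DFA. Under a sensor selection $M$, an edge produces as its *reading* the set of its events that belong to sensors in $M$, unless that set is empty. The *signature* of a walk is its sequence of readings. The world has *horizon* $n$ if no walk has more than $n$ edges.

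A *discernment designation* lists itineraries, unordered discrimination constraints $[\mathcal I_1,\mathcal I_2]$, and ordered conflation constraints $(\mathcal I_a,\mathcal I_b)$. We write $\Sigma$ for the set of readings.

**Definition 2** (Filter). A *filter* has a countable set of states, an initial state $p_0$, and a probability distribution $\Delta_\sigma(p,\cdot)$ for each state $p$ and reading $\sigma$. A *run* on $\sigma_1\cdots\sigma_m$ is a sequence $p_0\cdots p_m$ with every $\Delta_{\sigma_t}(p_{t-1},p_t)>0$. A walk *reaches* $p$ if some run on its signature ends in $p$.

**Definition 3** (View). Let $k\in\{1,2,\dots,\infty\}$. A *schedule* is a set $T$ of at most $k-1$ positive integers. The *view* of a run $p_0\cdots p_m$ under $T$ consists of $m$, the final state $p_m$, and the pairs $(t,p_t)$ for $t\in T$ with $t<m$.

Thus the intruder knows how many readings preceded each breach. The filter is not told the schedule.

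**Definition 4** (Satisfying filter). A filter is *satisfying* against $k$ breaches if both conditions hold:

- For each $[\mathcal I_1,\mathcal I_2]$, no state is reached both by a walk of $\mathcal I_1$ and by a walk of $\mathcal I_2$.
- For each $(\mathcal I_a,\mathcal I_b)$ and each schedule, every view possible for a walk of $\mathcal I_a$ is possible for some walk of $\mathcal I_b$.

The filter that stores the entire signature is satisfying exactly when $M$ is a satisfying sensor selection in the sense of [1].

**Definition 5** (Ratio). In a world of finite horizon, equip each itinerary with a rational probability distribution of full support on its walks. A satisfying filter has *ratio* $\lambda\ge1$ if
$$\Pr[\text{view}\mid \mathcal I_a]\le\lambda\,\Pr[\text{view}\mid \mathcal I_b]$$
for every conflation constraint, schedule and view. The *privacy budget* is $\ln\lambda$. A filter of ratio $1$ is *perfect*.

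In a world of finite horizon a finite filter has finitely many views, so every finite satisfying filter has some finite ratio.

> **Decision Problem: Filter design against $k$ breaches (FDB$_k$)**
> *Input:* A world graph, a discernment designation, and a bound on the number of sensors.
> *Output:* Whether some selection within the bound admits a finite satisfying filter.

> **Decision Problem: Quantitative filter design (QFDB$_k$)**
> *Input:* The same, with a world of finite horizon, distributions on the itineraries, and a rational $\lambda\ge1$.
> *Output:* Whether some selection within the bound admits a finite filter of ratio $\lambda$.

Our algorithms try each selection in turn. Our lower bounds use a single sensor, which the discrimination constraints force to be on. The world is either one vertex with a loop for each reading, or a chain with parallel edges for the readings at each step. We can therefore identify walks with words.

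## IV. Tests and path systems

A reduction needs to constrain the filter at particular positions, but conflation applies to every schedule. We resolve this with *flags*. A reading may carry a flag, raised or lowered. Discrimination forces the filter to store the latest flag, which it may forget one step later. A constraint can then be made vacuous unless the intruder spends its breaches at the intended positions.

Write $x\approx_\lambda y$ if $x\le\lambda y$ and $y\le\lambda x$.

### A. Tests

**Definition 6** (Test system). Fix finite sets $U$, $D$, $V$, with $1\in U$, $1\in V$ and $0\notin V$. A *term* is a triple $\langle u,d,v\rangle\in U\times D\times V$. A *test* is an equation between two nonnegative rational combinations of terms, not both zero, and is declared *early* or *late*. A *test system* is a finite list of tests.

An *interpretation* consists of countable sets $P$ and $Q$, distributions $\pi_u$ on $P$, stochastic matrices $\Delta_d$ from $P$ to $Q$, and functions $g_v:Q\to[0,1]$. We require
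$$g_1(q)=1\quad\text{whenever }(\pi_1\Delta_d)(q)>0\text{ for some }d. \tag{1}$$
The early value of $\langle u,d,v\rangle$ at $p\in P$ and its late value at $q\in Q$ are, respectively,
$$\pi_u(p)\,(\Delta_dg_v)(p)\qquad\text{and}\qquad(\pi_u\Delta_d)(q)\,g_v(q).$$
The interpretation *passes within $\lambda$* if the two sides of every early test are $\approx_\lambda$ at every $p$, and those of every late test are $\approx_\lambda$ at every $q$.

**Lemma 1.** *Let $2\le k<\infty$. From a test system one can compute an instance of horizon $k+1$ such that, against $k$ breaches:*

*(a) a finite interpretation passing within $1$ gives a finite perfect filter;*

*(b) a filter of ratio $\lambda$ gives an interpretation passing within $\lambda$.*

*Proof.* The first $k-2$ steps read a padding letter. The last three read letters of $U$, $D$ and $V\cup\{0\}$, in that order. Each of the first $k$ readings also carries a flag. Impose these discrimination constraints:

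- For each $t\le k$, words of length $t$ whose last flag is raised are discriminated from those whose last flag is lowered.
- Words of length $k+1$ ending in $0$ are discriminated from those that have no raised flag and end in $1\,d\,1$ for some $d\in D$.

For each test we build two itineraries. Let $T^*$ consist of $1,\dots,k-2$, together with $k-1$ if the test is early and $k$ if it is late. Consider each summand $\alpha\langle u,d,v\rangle$ with $\alpha>0$, each $Z\subseteq T^*$, and each $\hat v\in\{v,0\}$. Give weight $\alpha$ to the word ending in $u\,d\,\hat v$ whose flags are raised exactly on $Z$. Put that word in $\mathcal I_a$ if
$$|Z|+[\hat v=0]+[\text{the summand is on the right side}]$$
is even, and in $\mathcal I_b$ otherwise. Weights of repeated words add. Both itineraries have the same total weight, which we normalize to $1$. Impose $(\mathcal I_a,\mathcal I_b)$ and $(\mathcal I_b,\mathcal I_a)$.

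(a) The filter stores the step number and the latest flag. At step $k-1$ it also stores $p\sim\pi_u$. At step $k$ it replaces $p$ by $q\sim\Delta_d(p,\cdot)$. Finally it enters a state *yes* with probability $g_v(q)$, where $g_0=0$, and a state *no* otherwise. The discrimination constraints hold, the last by (1).

If a schedule misses a position of $T^*$, toggling the flag there exchanges $\mathcal I_a$ and $\mathcal I_b$ without affecting the view. Otherwise the schedule is $T^*$. A view then determines $Z$ and the state $p$ or $q$ at which the test is evaluated. For each term, replacing the last letter $0$ by $v$ raises the probability of the *yes* view by the term's value, and lowers that of the *no* view by the same amount. So the view's probabilities under $\mathcal I_a$ and $\mathcal I_b$ differ by a multiple of the difference between the two sides of the test, which is zero.

(b) Fix a run on the padding with all flags lowered. Let $\pi_u$ be the distribution of the next state on reading $u$, and let $\Delta_d$ be the transition matrix for $d$, again with lowered flags. Let $O$ be the set of states reached by no word of length $k+1$ ending in $0$. Let $g_v(q)$ be the probability of entering $O$ from $q$ on $v$. Discrimination gives (1).

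Consider an early test and a state $p$. We may assume that some $\pi_u(p)>0$, since otherwise both sides vanish. Under $T^*$, sum the conflation inequalities over the views that show the fixed padding run, then $p$, and finally a state of $O$. Words with $Z\ne\varnothing$ contribute nothing, because flags are discriminated. Words ending in $0$ contribute nothing, by the definition of $O$. Up to a common positive factor, what remains of $\mathcal I_a$ is the left side of the test at $p$, and what remains of $\mathcal I_b$ is the right side. Hence the sides are $\approx_\lambda$. Late tests are treated in the same way, with $q$ in place of $p$. ∎

### B. Path systems

**Definition 7** (Path system). A *path system* has an alphabet $\Lambda$, a depth $h\in\mathbb N\cup\{\infty\}$, and a nonempty regular set $S$ of words of length at most $h$. It also has finitely many rules $u\to V$, where $u\in\Lambda^+$ and $V\subseteq\Lambda^{|u|}$ may be empty. A *model* is a rooted, $\Lambda$-labelled directed graph such that:

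- Every word of $S$ labels a path from the root.
- Whenever $u\to V$ is a rule and a word $su$ of length at most $h$ labels a path from the root, the endpoints of the final part $u$ are also joined by a path labelled in $V$.

A model is *regular at $S$* if each prefix of a word of $S$ labels exactly one path from the root.

**Lemma 2.** *Let $2\le k<\infty$. From a path system one can compute, in elementary time, an instance of FDB$_k$, of horizon $h+k-1$ if $h$ is finite, such that:*

*(a) a finite model regular at $S$ gives a finite satisfying filter, which is deterministic if the model is;*

*(b) a satisfying filter with state set $P$ gives a model in which the paths from the root of any one length end in at most $|P|$ vertices.*

*Proof.* A reading is a letter of $\Lambda\cup\{\#,\dagger\}$ with a flag, lowered unless stated otherwise. All itineraries are restricted to words of length at most $h+k-1$. Discriminate words by their last flag, and discriminate $\#^{k-1}S$ from the words containing $\dagger$.

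For each rule $u\to V$, impose $(\mathcal I_a,\mathcal I_b)$ with $\mathcal I_a=\#^{k-1}\Lambda^*u$. The itinerary $\mathcal I_b$ consists of $\#^{k-1}\Lambda^*V$, the words containing $\dagger$, and the words $w$ with a raised flag at some position in
$$T_w=\{1,\dots,k-2\}\cup\{|w|-|u|\}.$$

(a) The filter stores the latest flag. It counts $k-1$ letters $\#$, then walks in the model from the root, choosing uniformly among edges with the right label. When no move is available, and in particular on $\dagger$, it enters an absorbing dead mode, in which it still stores the latest flag. Regularity at $S$ ensures discrimination.

Take a run on $w\in\mathcal I_a$. If it dies, replace by $\dagger$ the letter on which it died. If it survives and the schedule misses a position of $T_w$, raise the flag there. Otherwise the schedule equals $T_w$, and the rule lets us replace the final part $u$. Each case gives a word of $\mathcal I_b$ with the same view.

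(b) Call $(t,p)$ *live* if no word of length $t$ containing $\dagger$ reaches $p$. If the last pair of a run is live, so are all earlier ones. The vertices of the model are the live pairs, and its edges are the transitions on letters of $\Lambda$ with lowered flag. The root is $(k-1,p)$ for any $p$ reached by $\#^{k-1}$. By discrimination, every word of $S$ labels a path from it.

Given a path labelled $su$, view the corresponding run on $w=\#^{k-1}su$ under $T_w$. Some word of $\mathcal I_b$ has a run with the same view. That run ends in a live pair, so it is live throughout and reads no $\dagger$. It has no raised flag on $T_w$, because flags are discriminated. Its word therefore ends in a member of $V$, and its last $|u|$ steps form the required path. ∎

## V. Complexity of filter design

### A. Background and preliminaries

A *two-counter machine* starts with both counters at zero. Each transition changes the location and adds $\delta_j\in\{-1,0,1\}$ to counter $c_j$. It may have one guard, $c_j=0$ or $c_j>0$, and a decrement of $c_j$ requires the latter. Exactly one transition is enabled in each configuration, except at the accepting and rejecting locations, which have none.

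**Lemma 3** (Inseparability; see [18]). *No decidable set contains all two-counter machines that accept and none that reject. The same holds for deterministic Turing machines started on a blank tape.*

**Lemma 4** (Tarski [19]). *The first-order theory of the ordered field of real numbers is decidable.*

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$. The class TOWER consists of the problems decidable in time $\mathrm{tow}(e(N))$ on inputs of size $N$, for some elementary $e$. Hardness is under elementary reductions [20].

Given a finite set $\Gamma$ and a relation $\mathrm{Hor}\subseteq\Gamma^2$, a *row* is a cyclic word, with positions numbered from $0$, whose consecutive letters are related by $\mathrm{Hor}$.

**Lemma 5** (Cylinder tiling). *The following problem is TOWER-hard. The input is $H$ in unary, $\Gamma$, relations $\mathrm{Hor},\mathrm{Ver}\subseteq\Gamma^2$, and letters $o,\square\in\Gamma$. Decide whether there is an infinite sequence of rows of length $\mathrm{tow}(H)$, beginning with a rotation of $o\square\cdots\square$, in which successive rows are related by $\mathrm{Ver}$ at every position.*

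This is the usual encoding of computations by tilings [21]. Apply it to a machine that writes its input, decides a given TOWER problem within the available space, and then runs forever exactly if the answer is yes.

### B. Hardness of QFDB

Tests let each memory state carry a vector of real numbers subject to polynomial equations. They also force further states to exist. A computation can therefore be spread across the *alternative* contents of the memory, using no additional time.

**Lemma 6.** *Let $\mathcal E$ be a finite set of equations $\Phi=\Psi$ between polynomials of degree at most $5$ with nonnegative rational coefficients. Suppose its variables include two tuples $z,z'$ of equal length, and let $z^0$ be a nonnegative rational vector of that length. Call an assignment of values in $[0,1]$ to the variables a point. One can compute a test system with these properties.*

*(a) Suppose points $f^0,\dots,f^N$ solve $\mathcal E$, with $z(f^0)=z^0$ and $z'(f^i)=z(f^{\min(i+1,N)})$ for all $i$. Then a finite interpretation passes within $1$.*

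*(b) Suppose an interpretation passes within $\lambda$. Then there is a set $\mathcal F$ of points, each satisfying $\Phi\approx_{\lambda^{11}}\Psi$ for all equations. Moreover, $z^0$ and every $z'(f)$ with $f\in\mathcal F$ are each coordinatewise $\approx_{\lambda^3}$ to a countable convex combination of vectors $z(f')$ with $f'\in\mathcal F$.*

*Proof.* Let $U$ be the monomials of degree at most $5$, let $D=\{a,b,c\}$, and let $V$ consist of $1$ and the variables. Extend terms linearly in their first entry. The early tests are
$$\langle uv,a,1\rangle=\langle u,a,v\rangle\quad\text{for each variable }v\text{ and }\deg u\le4, \tag{2}$$
$$\langle\Phi,a,1\rangle=\langle\Psi,a,1\rangle\quad\text{for each equation}, \tag{3}$$
$$\langle1,b,z_j\rangle=\langle1,a,z'_j\rangle,\qquad\langle1,c,z_j\rangle=z^0_j\,\langle1,a,1\rangle. \tag{4}$$
The late tests are
$$\langle z_j,a,1\rangle=\langle1,a,z_j\rangle, \tag{5}$$
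$$2\langle1,a,1\rangle=\langle1,b,1\rangle+\langle1,c,1\rangle. \tag{6}$$

(a) Take $P=\{p_0,\dots,p_N,p_\bot\}$ and $Q=\{q_0,\dots,q_N,q_\bot\}$. Put $w_i=2^{-i-1}$ for $i<N$, and $w_N=2^{-N}$. Let $\pi_u(p_i)=w_i\,u(f^i)$, with the remaining mass on $p_\bot$.

From $p_i$, the letters $a,b,c$ lead to $q_i$, $q_{\min(i+1,N)}$ and $q_0$, respectively. From $p_\bot$ they all lead to $q_\bot$. Put $g_v(q_i)=v(f^i)$ and $g_v(q_\bot)=0$ for all $v\in V$.

Condition (1) holds because $\pi_1(p_\bot)=0$. All terms vanish at $p_\bot$ and $q_\bot$. Elsewhere, (2)–(5) follow by substitution, and (6) follows from the choice of the $w_i$.

(b) Call $p$ *live* if $\pi_1(p)>0$, and call $q$ *live* if it is a successor of a live $p$. By (1), $g_1=1$ at every live $q$. For live $p$, define the point $f^p$ by $v(f^p)=(\Delta_ag_v)(p)$. Let $\mathcal F$ be the set of these points.

By (2) and induction on the degree,
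$$\pi_u(p)\approx_{\lambda^{\deg u}}\pi_1(p)\,u(f^p)\qquad\text{for live }p.$$
With (3), this gives $\Phi(f^p)\approx_{\lambda^{11}}\Psi(f^p)$.

Suppose $p$ is not live and $\pi_{z_j}(p)>0$. Then (2) with $u=1$ gives $(\Delta_ag_1)(p)=0$, so $p$ has no $a$-transition to a live $q$. Also, (6) gives $(\pi_1\Delta_a)(q)>0$ for every live $q$. Hence (5) yields, for live $q$,
$$g_{z_j}(q)\approx_{\lambda^2}\sum_{p\text{ live}}\frac{\pi_1(p)\Delta_a(p,q)}{(\pi_1\Delta_a)(q)}\;z_j(f^p).$$
The coefficients sum to $1$ and do not depend on $j$. Finally, at any live $p$, (4) gives
$$z'_j(f^p)\approx_\lambda(\Delta_bg_{z_j})(p),\qquad z_j^0\approx_\lambda(\Delta_cg_{z_j})(p).$$
Substituting the preceding estimate proves the claim. ∎

Two obstacles remain: the next configuration is known only as an average, and each step loses a factor depending on $\lambda$. We handle the first by storing each ratio together with its reciprocal. We handle the second by storing counters in exponents, in a unit that doubles at every step.

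**Lemma 7.** *Given a two-counter machine and a rational $\lambda\ge1$, one can compute a test system as follows. If the machine accepts, some finite interpretation passes within $1$. If it rejects, no interpretation passes within $\lambda$.*

*Proof.* Put $\eta=\log_2(6\lambda^{50})$ and fix an integer $K\ge20\eta$. Add a register $c_0$ that always equals $1$, so that $\delta_0=0$. Add an *idle* transition from the accepting location to itself.

The tuple $z$ consists of $m$, of $x_j,y_j$ for $j=0,1,2$, and of $e_\ell$ for each location $\ell$. The other variables are their primed copies, a selector $s_\tau$ for each transition $\tau$, and a slack variable $\kappa$. The system $\mathcal E$ contains
$$\sum_\tau s_\tau=1,\qquad e_\ell=\sum_{\tau\text{ from }\ell}s_\tau,\qquad e'_\ell=\sum_{\tau\text{ into }\ell}s_\tau,$$
$$x_jy_j=m^2,\qquad x'_jy'_j=m'^2. \tag{7}$$
For each non-idle $\tau$ it also contains
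$$s_\tau m'=s_\tau m^4,\qquad s_\tau x'_j=s_\tau x_j^2\,\xi_j^2, \tag{8}$$
where $\xi_j$ stands for $x_0$, $m$ or $y_0$ according as $\delta_j$ is $1$, $0$ or $-1$. A guard $c_j=0$ contributes $s_\tau x_j=s_\tau m$. A guard $c_j>0$ contributes $s_\tau x_0=s_\tau\kappa x_j$.

The intended encoding of the configuration after $t$ steps is
$$m=2^{-K4^t},\qquad x_j=m\,2^{K2^tc_j},\qquad y_j=m\,2^{-K2^tc_j},$$
with $e_\ell$ the indicator of the current location. These values lie in $[0,1]$ because $c_j\le2^t$. Let $z^0$ be the encoding for $t=0$, and apply Lemma 6.

*Suppose the machine accepts.* Encode each configuration in $z$ and its successor in $z'$. Set $s_\tau=1$ for the transition taken, and set the other selectors to $0$. Put $\kappa=x_0/x_j\le1$ if the guard is $c_j>0$, and $\kappa=1$ otherwise. At the accepting configuration use the idle transition, with $z'=z$. These points satisfy Lemma 6(a).

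*Suppose the machine rejects and some interpretation passes within $\lambda$.* Take $\mathcal F$ from Lemma 6(b). For a vector with $m>0$, write $R_j=\log_2(x_j/m)$. This is finite for all vectors considered below, by (7).

**Claim.** Let $\zeta$ be $z^0$, or $z'(f)$ with $f\in\mathcal F$, and suppose $\zeta_m>0$. Then some $f'\in\mathcal F$ has $m>0$, has $e_\ell=0$ wherever $\zeta$ does, and satisfies
$$|R_j(z(f'))-R_j(\zeta)|\le\log_2(6\lambda^{28})\qquad(j=0,1,2).$$

To prove this, write $\zeta\approx_{\lambda^3}\sum_i\theta_i\,z(f_i)$ with all $\theta_i>0$. Every $z(f_i)$ vanishes wherever $\zeta$ does. Draw $i$ with probability proportional to $\theta_i\,m(f_i)$. For each of the six variables $v\in\{x_j,y_j\}$,
$$\mathbb E\left[\frac{v(f_i)}{m(f_i)}\right]\le\frac{\sum_i\theta_i\,v(f_i)}{\sum_i\theta_i\,m(f_i)}\le\lambda^6\,\frac{\zeta_v}{\zeta_m}.$$
Divide each of the six ratios by its bound and add. The sum has expectation at most $6$. So for some $i$ with $m(f_i)>0$, all six ratios satisfy $v/m\le6\lambda^6\zeta_v/\zeta_m$. For both $z(f_i)$ and $\zeta$, the product $(x_j/m)(y_j/m)$ is $\approx_{\lambda^{11}}1$. The upper bound for $y_j/m$ therefore gives $x_j/m\ge(6\lambda^{28})^{-1}\zeta_{x_j}/\zeta_m$. This proves the claim.

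We now follow the machine's true run. For each time $t$ we find $f_t\in\mathcal F$ with $m>0$ and with $e_\ell=0$ away from the true location. Writing $r_j(t)=R_j(z(f_t))/(K2^t)$, we also maintain
$$|r_j(0)-c_j(0)|\le\frac1{20},\qquad|r_j(t+1)-r_j(t)-\delta_jr_0(t)|\le\frac{2^{-t-1}}{20}, \tag{9}$$
where $\delta_j$ is the true increment. The claim applied to $z^0$ supplies $f_0$.

Suppose $f_0,\dots,f_t$ have been found. At step $s$, the quantity $r_j-c_jr_0$ changes by at most $(1+c_j(s))2^{-s}/20$. Since $c_j(s)\le s$ for $j=1,2$, summing (9) gives
$$|r_0(t)-1|\le0.1,\qquad|r_j(t)-c_j(t)r_0(t)|\le\frac1{20}\sum_{s\ge0}(s+1)2^{-s}=0.2 .$$
So $r_j(t)\le0.2$ if $c_j(t)=0$, and $r_j(t)\ge0.7$ otherwise.

At $f_t$ some selector is positive, and every positive selector belongs to a transition from the true location. If its guard is $c_j=0$, the guard equation gives $|r_j(t)|\le0.05$. If its guard is $c_j>0$, then $\kappa\le1$ gives $r_j(t)\ge r_0(t)-0.05\ge0.85$. In both cases the guard really holds. Hence only the true transition has a positive selector.

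It follows that $e'_\ell=0$ away from the next true location. By (7) and (8), $m'>0$, and $R_j(z'(f_t))$ differs from $2R_j(z(f_t))+2\log_2(\xi_j/m)$ by at most $22\log_2\lambda$. Here $\log_2(\xi_j/m)$ equals $\delta_jR_0$ when $\delta_j\ge0$. When $\delta_j=-1$ it differs from $\delta_jR_0$ by at most $11\log_2\lambda$, by (7).

These estimates can be tightened using degrees. The proof of Lemma 6 shows that an equation $\Phi=\Psi$ holds within $\lambda^{1+\deg\Phi+\deg\Psi}$. So (7) holds within $\lambda^5$ and (8) within $\lambda^8$. Thus $R_j(z'(f_t))$ is within $(8+8+10)\log_2\lambda$ of $2(R_j+\delta_jR_0)$ evaluated at $z(f_t)$. Likewise, the error in the claim is at most $\log_2(6\lambda^{6+5+5})$. Applying the claim to $z'(f_t)$ gives $f_{t+1}$ with total error at most $\log_2(6\lambda^{42})\le\eta$, which establishes (9).

Eventually the true location is the rejecting one. No transition leaves it, so all selectors vanish. This contradicts $\sum_\tau s_\tau\approx_{\lambda^{11}}1$. ∎

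**Theorem 1.** *Fix $2\le k<\infty$ and a rational $\lambda\ge1$. Among instances with one sensor and horizon $k+1$, no algorithm separates those having a finite perfect filter against $k$ breaches from those having no filter of ratio $\lambda$, even with countably many states.*

*Proof.* Combine Lemmas 1, 3 and 7. ∎

### C. Hardness of FDB in worlds with cycles

**Theorem 2.** *Fix $2\le k<\infty$. Among instances with one vertex and one sensor, no algorithm separates those having a finite deterministic satisfying filter from those having no satisfying filter at all.*

*Proof.* Take a deterministic Turing machine that moves its head at every step and never leaves the left end of its tape. Write configurations as words, with the scanned cell written as a pair $(q,a)$. Let $h=\infty$ and $S=(q_0,\square)\square^*$. For each right move include the rules $(q,a)\,b\to\{a'\,(q',b)\}$, and for each left move the rules $b\,(q,a)\to\{(q',b)\,a'\}$, for all tape symbols $b$. Include also $(q_{\rm rej},a)\to\varnothing$.

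Suppose the machine rejects. In any model, rewriting a sufficiently long word of $S$ produces a path from the root containing a rejecting letter. This violates the last rule, so there is no model.

Suppose the machine accepts within $N$ cells. Let $C$ be the set of words of length $N$ obtained from the initial configuration by applying move rules forwards or backwards. Each has one head, so forward rewriting is a partial function on $C$. The accepting configuration has no successor. Hence every word of $C$ rewrites to it. In particular, no word of $C$ is rejecting or is about to move past cell $N$.

Let $L=C\square^*$. If $u\to\{v\}$ is a move rule and $su$ is a prefix of a word of $L$, then $|su|\le N$. So $sus'\in L$ exactly when $svs'\in L$, for every $s'$. The minimal DFA of $L$, without its dead state, is therefore a finite deterministic model. Apply Lemmas 2 and 3. ∎

### D. Hardness of FDB in acyclic worlds

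It helps to describe path systems of finite depth in terms of relations. A *ranked system* has finitely many sorts, each with a height in $\{1,\dots,h-1\}$, and relation symbols $R:A\to B$ that strictly increase height. Juxtaposition denotes composition from left to right. An axiom says one of the following:

- A composition is contained in a possibly empty union of compositions with the same source and target sorts.
- A relation is *total* (every source element has a successor), *onto* (every target element has a predecessor), or *nonempty*.

A *solution* assigns sets to the sorts and relations to the symbols so that the axioms hold.

**Lemma 8.** *A ranked system can be converted, in polynomial time for $h$ in unary, into a path system of depth $h$. A finite solution gives a finite model regular at $S$. Conversely, a model gives a solution in which each sort of height $i$ consists of endpoints of paths of length $i$ from the root.*

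*Proof.* Add sorts $\bot$ and $\top$ of heights $0$ and $h$. Add symbols $\mathrm{in}_A:\bot\to A$ and $\mathrm{out}_A:A\to\top$ for each original sort, and a symbol $\mathrm{go}:\bot\to\top$. Spell a symbol $R$ from height $i$ to height $j$ as the word $(R,i+1)\cdots(R,j)$. Put $S=\{\mathrm{go}\}$.

Each inclusion becomes a rule. For each original $R:A\to B$, add the rules
$$\mathrm{in}_AR\to\{\mathrm{in}_B\},\qquad R\,\mathrm{out}_B\to\{\mathrm{out}_A\}. \tag{10}$$
Express that $R$ is total, onto or nonempty by, respectively,
$$\mathrm{out}_A\to\{R\,\mathrm{out}_B\},\qquad\mathrm{in}_B\to\{\mathrm{in}_AR\},\qquad\mathrm{go}\to\{\mathrm{in}_AR\,\mathrm{out}_B\}.$$

Given a finite solution, make $\bot$ and $\top$ singletons and make the added relations full. Draw a separate path for each related pair. This is the required model.

Given a model, fix the endpoint of a go-path from the root. Interpret $A$ as the set of vertices having an $\mathrm{in}_A$-path from the root and an $\mathrm{out}_A$-path to that endpoint. Interpret symbols by the paths that spell them. By (10), the vertices between successive symbols on a path supplied by a rule belong to the appropriate sorts. So the axioms hold. ∎

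A ranked system *counts to $N$ on sorts $A,A'$* if it has symbols $\mathrm{lt},\mathrm{eq},\mathrm{gt},\mathrm{inc},\mathrm{dec}:A\to A'$ with two properties.

- In every solution, the elements of $A$ and $A'$ can be given values in $\{0,\dots,N-1\}$ so that these symbols relate values $i,j$ only if $i<j$, $i=j$, $i>j$, $j\equiv i+1$ and $j\equiv i-1\pmod N$, respectively.
- There is a finite *standard* solution in which both sorts are $\{0,\dots,N-1\}$ and the symbols are exactly these relations.

A *table* is a set $\Theta\subseteq\{\mathrm{lt},\mathrm{eq},\mathrm{gt}\}\times\Gamma^2$. Rows $x,y$ *match* $\Theta$ if there is a *pivot* position $c$ such that $(\mathrm{cmp}(i,c),x_i,y_i)\in\Theta$ for all $i$. Here $\mathrm{cmp}(i,c)$ is the result of comparing $i$ with $c$.

**Lemma 9.** *Suppose a system counts to $N$ on $A,A'$. Given $\Gamma$, $\mathrm{Hor}$ and a list of tables, one can extend it, using five heights between those of $A$ and $A'$, by sorts $X,Y$ and symbols $[\Theta]:X\to Y$ such that:*

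*(a) in every solution, each element of $X$ and $Y$ denotes a row of length $N$, and $[\Theta]$ relates only elements whose rows match $\Theta$; if $X\ne\varnothing$, then $|A|\ge N$;*

*(b) for any set $\mathcal R$ of such rows, the standard solution extends to a finite solution with $X=Y=\mathcal R$ and with $[\Theta]$ exactly the matching relation.*

*The size of the extension does not depend on $N$.*

*Proof.* Order the heights as $A<B<X<C_\Theta<Y<B'<A'$, with one sort $C_\Theta$ for each table. Introduce symbols
$$\mathrm{any},\,\mathrm{dig}_\gamma:A\to X,\qquad\mathrm{cur},\,\mathrm{nxt}:A\to B,\qquad\mathrm{own}_\gamma:B\to X,\qquad\mathrm{ref}:B\to A'.$$
Require any and nxt to be onto and ref to be total, and impose
$$\mathrm{any}\subseteq\bigcup_\gamma\mathrm{dig}_\gamma,\qquad\mathrm{dig}_\gamma\subseteq\bigcup_{(\gamma,\gamma')\in\mathrm{Hor}}\mathrm{cur}\;\mathrm{own}_{\gamma'},$$
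$$\mathrm{nxt}\;\mathrm{own}_\gamma\subseteq\mathrm{dig}_\gamma,\qquad\mathrm{cur}\;\mathrm{ref}\subseteq\mathrm{inc},\qquad\mathrm{nxt}\;\mathrm{ref}\subseteq\mathrm{eq}.$$

Say that $x$ *shows* $\gamma$ at $i$ if $\mathrm{dig}_\gamma$ relates some element of value $i$ to $x$. Every $x$ shows some letter somewhere. If it shows $\gamma$ at $i$, the second inclusion supplies an element of $B$. That element has a ref-successor of value $i+1$, and hence a nxt-predecessor of value $i+1$, modulo $N$. So $x$ shows some $\gamma'$ at $i+1$ with $(\gamma,\gamma')\in\mathrm{Hor}$. Thus $x$ shows a letter at every position, and $|A|\ge N$.

Add the mirror image of these axioms for $Y$ and $B'$. That is, reverse arrows and compositions, exchange $A$ with $A'$ and "total" with "onto", and use dec in place of inc. This gives symbols $\mathrm{dig}'_\gamma:Y\to A'$ with the same consequences.

For each table $\Theta$, introduce its own symbols
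$$\mathrm{left}:X\to C_\Theta,\qquad\mathrm{right}:C_\Theta\to Y,\qquad\mathrm{piv}:C_\Theta\to A',\qquad t_{\sigma,\gamma'}:A\to C_\Theta.$$
Require piv to be total, and impose
$$[\Theta]\subseteq\mathrm{left}\;\mathrm{right},\qquad\mathrm{dig}_\gamma\,\mathrm{left}\subseteq\bigcup_{(\sigma,\gamma,\gamma')\in\Theta}t_{\sigma,\gamma'},\qquad t_{\sigma,\gamma'}\,\mathrm{piv}\subseteq\sigma,$$
$$t_{\sigma,\gamma'}\;\mathrm{right}\;\mathrm{dig}'_{\gamma''}\subseteq\mathrm{lt}\cup\mathrm{gt}\qquad(\gamma''\ne\gamma').$$

Suppose $[\Theta]$ relates $x$ to $y$. Choose an intermediate element of $C_\Theta$, and let $c$ be the value of one of its piv-successors. If $x$ shows $\gamma$ at $i$, the second and third inclusions give a triple $(\mathrm{cmp}(i,c),\gamma,\gamma')\in\Theta$. The last inclusion says that $y$ shows no letter other than $\gamma'$ at $i$.

Include the equality table $\Theta_==\{(\sigma,\gamma,\gamma)\}$, and require $[\Theta_=]$ to be total and onto. Every element then has a partner, and any letters that the two show at a common position agree. Since both show a letter everywhere, each shows exactly one letter at each position. This proves (a).

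For (b), let $\mathrm{dig}_\gamma$ relate $i$ to $x$ when $x_i=\gamma$, and let any be the full relation. Let $B$ consist of the pairs $(x,i)$. Give such a pair the cur-predecessor $i$, the nxt-predecessor $i+1$, the ref-successor $i+1$, and an $\mathrm{own}_{x_{i+1}}$-edge to $x$. Treat $B'$ symmetrically. Let $C_\Theta$ consist of the triples $(x,y,c)$ in which $c$ is a pivot for a match, joined to $x$, $y$ and $c$ by left, right and piv. Let $t_{\sigma,\gamma'}$ relate $i$ to $(x,y,c)$ when $\sigma=\mathrm{cmp}(i,c)$ and $\gamma'=y_i$. Each axiom holds by substitution. ∎

**Theorem 3.** *Fix $2\le k<\infty$. FDB$_k$ is TOWER-hard in acyclic worlds. Moreover, for every $H\ge1$ there is a solvable instance with horizon $4H+k+7$ and $O(H^2)$ possible readings in which every satisfying filter has at least $\mathrm{tow}(H)$ states.*

*Proof.* The axioms $\mathrm{lt}\subseteq\varnothing$ and $\mathrm{gt}\subseteq\varnothing$ count to $1$. To pass from $N$ to $2^N$, apply Lemma 9 with $\Gamma=\{0,1\}$ and $\mathrm{Hor}=\Gamma^2$. Give a row $x$ the value $\sum_ix_i2^i$. Use $\Theta_=$ for equality, together with the tables that allow the following pairs $(x_i,y_i)$.

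| Relation | Below the pivot | At the pivot | Above the pivot |
|---|---|---|---|
| $x<y$ | any pair | $(0,1)$ | equal bits |
| $y=x+1$ | $(1,0)$ | $(0,1)$ | equal bits |
| wrap-around | $(1,0)$ | $(1,0)$ | $(1,0)$ |

The new lt is the symbol of the first table. The new inc is required to lie in the union of the symbols of the other two. Transposed tables give gt and dec. The extended system counts to $2^N$ on $X,Y$. After $H$ rounds we count to $\mathrm{tow}(H)$.

Apply Lemma 9 once more, with the $\Gamma$ and $\mathrm{Hor}$ of a tiling instance, and add three requirements:

- The symbol of $\{(\sigma,\gamma,\gamma'):(\gamma,\gamma')\in\mathrm{Ver}\}$ is total.
- The symbol of its transpose is onto.
- The symbol of $\{(\mathrm{eq},o,o),(\mathrm{lt},\square,\square),(\mathrm{gt},\square,\square)\}$ is nonempty.

A solution contains an initial row, and alternating between $X$ and $Y$ extends it to an infinite tiling. Conversely, the rows of a tiling form a finite set $\mathcal R$, which gives a finite solution.

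The system uses $2+4(H+1)+1$ heights, since the sorts $C_\Theta$ of all rounds can share the central one. So $h=4H+8$. Lemmas 2, 5 and 8 give hardness, with horizon $4H+k+7$.

For the size bound, use a tiling instance with one letter and full relations. There are $O(H)$ symbols, each spelled with $O(H)$ letters. By Lemma 9(a), some sort has at least $\mathrm{tow}(H)$ elements in every solution. Lemmas 2(b) and 8 transfer this bound to filters. ∎

## VI. Algorithm description

We now decide the remaining cases. In a world of horizon $n$, we may assume that the filter stores the step number, so that its states form layers $0,\dots,n$. This gives the intruder nothing new. The *color* of a state is the set of itineraries containing a walk that reaches it. Let $\iota$ be the number of itineraries.

### A. Finite horizon without probabilities

**Lemma 10.** *For every $k$, FDB$_k$ in acyclic worlds is in TOWER.*

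*Proof.* Take a satisfying filter, of which only the possible transitions matter. In layer $n$, merge states of equal color. Working backwards, merge states of a layer when they have the same color and, for each reading, the same set of merged successors.

Every original run projects to a run of the quotient, and every run of the quotient lifts step by step. So the views of each word in the quotient are exactly the images of its original views, and conflation is preserved. Discrimination is preserved because merged states have the same color.

The layer sizes satisfy $b_n\le2^\iota$ and $b_t\le2^{\iota+|\Sigma|b_{t+1}}$. Searching all transition structures within these bounds takes time bounded by a tower of elementary height. ∎

### B. Finite horizon with a budget

**Lemma 11.** *QFDB$_k$ is decidable on instances of horizon $n$ when $k=1$ or $k\ge n$.*

*Proof.* It suffices to compute a bound on the number of states. The existence of suitable probabilities is then decidable by Lemma 4.

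Let $k=1$. The constraints concern only the distribution of the final state after each word. Merge states of equal color in layer $n$, and then treat layers $t=n-1,\dots,1$ in turn. On entering a state $p$ of layer $t$, let the filter draw its next move in advance for every reading. This replaces $p$ by pairs $(p,\varphi)$, where $\varphi$ maps $\Sigma$ to layer $t+1$. The probabilities of reaching $(p,\varphi)$ are a fixed multiple of those for $p$, so the inequalities persist. Now merge pairs with the same color and the same $\varphi$. This adds valid inequalities and leaves the distributions in later layers unchanged. Hence we may take $b_t\le2^\iota b_{t+1}^{|\Sigma|}$.

Let $k\ge n$. The intruder can see the whole run, so the filter may as well store it, and its states then form a tree. Each child $q$ of a node $p$ has a vector $(\Delta_\sigma(p,q))_{\sigma\in\Sigma}$, and these vectors sum to the all-ones vector. By Carathéodory's theorem for cones, the all-ones vector is a positive combination of at most $|\Sigma|$ of them. Keep those children and rescale their vectors accordingly. Each surviving run has its probability multiplied by a constant independent of the input, so all constraints persist. Doing this at every node gives $b_t\le|\Sigma|^t$. ∎

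### C. Worlds with cycles

**Lemma 12.** *FDB$_1$ and FDB$_\infty$ are decidable.*

*Proof.* The signatures of an itinerary form an effectively regular language [1, Lemma 1]. Take the disjoint union of NFAs for these languages, with initial set $J_0$ and transition function $\delta$. A set $J$ of NFA states *meets* an itinerary if it contains one of that itinerary's accepting states. Call $J$ *admissible* if it never meets both sides of a discrimination constraint, and meets $\mathcal I_b$ whenever it meets $\mathcal I_a$, for each conflation constraint.

Associate with a view the set of NFA states reached by the words that can produce it. For a satisfying filter, all these sets are admissible.

Let $k=1$, and let $\mathcal J_t$ be the family of sets associated with views at time $t$. Then $\mathcal J_0=\{J_0\}$. Each set $\delta(J,\sigma)$ with $J\in\mathcal J_t$ lies in a member of $\mathcal J_{t+1}$, and each member of $\mathcal J_{t+1}$ is a union of such sets. There are finitely many families of admissible sets. So we can decide whether an infinite sequence with these properties exists, and if so find an eventually periodic one.

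Such a sequence gives a finite filter. Its state is a position in the sequence, reduced by the period, together with a member $J$ of that family. On $\sigma$ it moves to any member of the next family containing $\delta(J,\sigma)$. By induction, the set associated with each view is the stored $J$. So the filter is satisfying.

Let $k=\infty$. By repeated deletion, compute the largest family $\mathcal J$ of admissible sets with this property: for each $J\in\mathcal J$ and $\sigma\in\Sigma$, there is $Z\subseteq\Sigma$ containing $\sigma$ with $\delta(J,Z)\in\mathcal J$. The sets associated with the full runs of a satisfying filter form such a family, so $J_0\in\mathcal J$ is necessary. It is also sufficient: use the members of $\mathcal J$ as states, and allow all the moves just described. The set associated with a run is then its last state. ∎

### D. The classification

**Theorem 4.**

1. *For fixed positive integers $k$ and $n$, QFDB$_k$ on instances of horizon $n$ is decidable if and only if $k=1$ or $k\ge n$.*
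2. *If $2\le k<n$, no algorithm approximates the infimum of the achievable budgets within any fixed additive constant, even on instances where it is finite. Nor is there a computable bound on the size of a smallest finite perfect filter, when one exists.*
3. *For fixed $2\le k<\infty$, FDB$_k$ in acyclic worlds is TOWER-complete.*
4. *In arbitrary worlds, FDB$_k$ is decidable if and only if $k\in\{1,\infty\}$.*

*Proof.* Part 1 follows from Theorem 1 and Lemma 11. Part 3 follows from Theorem 3 and Lemma 10. Part 4 follows from Theorem 2 and Lemma 12.

For part 2, suppose the infimum could be approximated within $C$ whenever it is finite. Choose $\lambda$ with $\ln\lambda>2C+1$. By Lemma 10 we can decide whether the infimum is finite. The approximation would then separate the two classes of Theorem 1. A computable size bound would also separate them, by Lemma 4. ∎

## VII. Conclusion and future works

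Letting the designer choose what to remember changes privacy-respecting verification from a PSPACE-complete selection problem into an undecidable one. The hard intruder is the one who sees the memory more than once but not always. Against that intruder, three readings already prevent any approximation of the best privacy budget. Dropping the budget restores decidability in acyclic worlds, at non-elementary cost.

The proofs use error-free discrimination and an intruder who knows the position of each breach. They do not settle what happens when a small probability of misclassification is allowed, or when the positions are hidden. It would also be useful to identify classes of itineraries for which small filters always suffice.
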